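# Learning Functions from Coin Flips: Minimax Optimal Regret in Kernelized Bernoulli and Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelized bandits with binary rewards. The success probability is either an unknown function in a reproducing kernel Hilbert space or the sigmoid of such a function. Obtaining tight guarantees in the first model is a COLT 2024 open problem. We determine its minimax regret up to logarithmic factors, for every continuous kernel on a compact domain with polynomial covering numbers, and for every horizon $T$, norm bound $B$ and optimal success probability. For the logistic model we determine the leading term in the same generality. It is the usual kernel rate at the shortened horizon $T/\kappa_*$, where $1/\kappa_*$ is the reward variance of the best arm. For Matérn-$\nu$ kernels on $[0,1]^d$ we also determine the additive cost of saturation. Earlier bounds on this cost are exponential in $B$, and its true order is $B^{d/\min(\nu,2)}$. The lower bounds extend the shifted construction that Liu et al. (2026) introduced for simple regret in finite dimension. The logistic upper bound turns the mechanism behind that construction into an exact reduction to additive noise.

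## 1 Introduction

We consider cumulative regret in kernelized bandits when each observation is a success or a failure. The learner repeatedly chooses an arm $x$ and receives a Bernoulli reward. Its mean is $f(x)$ in the *identity model* and $\mu(f(x))$ in the *logistic model*, where $\mu$ is the sigmoid and $f$ is an unknown function of bounded kernel norm.

Under noise of constant variance, kernelized bandits are well understood. Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable, where $\gamma_T$ is the maximum information gain (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022). Nearly matching lower bounds hold for the standard kernels (Scarlett et al., 2017) and for general continuous kernels (Ma and Scarlett, 2026).

Binary feedback is different when successes or failures are rare, because the variance $v_*=1/\kappa_*$ of the best arm is then small. Algorithms for independent arms exploit this (Garivier and Cappé, 2011), as do algorithms for finite-dimensional logistic bandits, whose regret scales as $\sqrt{v_*T}$ (Abeille et al., 2021). Mussi, Drago and Metelli (2024) posed the open problem of obtaining tight results for kernels with Bernoulli rewards.

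Progress has mainly concerned the logistic model. Pásztor et al. (2024) obtained regret $\tilde O(\kappa\gamma_T\sqrt T)$, where the worst-case inverse slope $\kappa$ is exponential in $B$. Metelli et al. (2025) improved the leading term to $\tilde O(\gamma_T\sqrt{v_*T})$, with an additive term that still depends on $\kappa$. For Matérn kernels with $\nu\le d/2$, neither bound is sublinear. Finite-armed analyses save a square root of the dimension, but their additive terms are polynomial in the dimension (Jun et al., 2021; Bae and Lee, 2026). Such terms can dominate when the effective dimension grows with $T$.

The natural guess for both models is $\sqrt{v_*T\gamma_T}$. We show that it is wrong in both. For Matérn kernels the leading terms are as follows, each multiplied by $B^{d/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}$:

| Identity model | Natural guess | Logistic model |
|---|---|---|
| $v_*^{\nu/(2\nu+d)}$ | $v_*^{1/2}$ | $v_*^{(\nu+d)/(2\nu+d)}$ |

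Our starting point is an idea of Liu, Bakhtiari, Ayoub, Hao and Szepesvári (2026). To lower bound simple regret in finite dimension, they shift a hypercube of instances into one narrow window of the sigmoid. A single slope then determines both how much a sample reveals and how much a mistake costs. We build a family with this property for an arbitrary kernel. We also use the principle constructively. One measurement of a logit costs about $1/\dot\mu$ pulls, and each pull loses about $\dot\mu$ times the logit gap, so the slope cancels.

**We make three contributions.** **First,** we prove lower bounds for every kernel at every prescribed optimal success probability. **Second,** we match the lower bound in the identity model with an algorithm that does not know this probability. This answers the regret question of Mussi et al. in the minimax sense. **Third,** we give a logistic algorithm with the optimal leading term and no dependence on $\kappa$. For Matérn and squared exponential kernels, its additive term is optimal too.

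## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive universal constants that may change from line to line. In results about a specific kernel, they may depend on that kernel. We write $\mu(y)=1/(1+e^{-y})$ and $\dot\mu=\mu(1-\mu)$. Both $\log\mu$ and $\log\dot\mu$ are $1$-Lipschitz. The Bernoulli relative entropy is denoted by $\mathrm{kl}$.

### 2.2 Problem Setup

The arm set $\mathcal X$ is a compact metric space, possibly finite. The kernel is $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a continuous, nonconstant map into the unit ball of a real Hilbert space. For a known $B>0$, the unknown function belongs to
$$\mathcal F_B=\{x\mapsto b+\langle\theta,\phi(x)\rangle:\ b\in\mathbb R,\ \|\theta\|\le B\}.$$
Pulling $x$ returns an independent Bernoulli reward with mean $p(x)$. In the identity model $p=f$, and $f$ must take values in $[0,1]$. In the logistic model $p=\mu\circ f$. Put
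$$m=\max_x f(x),\qquad p_*=\max_x p(x),\qquad v_*=p_*(1-p_*).$$
For $T\ge2$, the regret is $R_T=\sum_{t\le T}(p_*-p(x_t))$. We write $\mathfrak R^{\rm id}$ and $\mathfrak R^{\rm log}$ for the minimax expected regret over all instances with a given $p_*>0$. Our lower bounds allow the learner to know $p_*$, and our algorithms do not use it.

The free intercept only strengthens the upper bounds. It is also inessential for the lower bounds when constants belong to the kernel space, as they do for Matérn kernels on a cube. Indeed, $|b|\le|m|+B$, so each instance has kernel norm at most $B+\|1\|_k(|m|+B)$.

### 2.3 Effective dimension

For a distribution $\pi$ on $\mathcal X$, let $\Sigma_\pi$ be the covariance operator of $\phi(z)$ for $z\sim\pi$. Define
$$D(s)=\sup_\pi\operatorname{tr}\big[s\Sigma_\pi(I+s\Sigma_\pi)^{-1}\big].$$
This is a centered version of the usual effective dimension, and $D(T)$ plays the role of $\gamma_T$. The function $D$ is positive and nondecreasing on $(0,\infty)$, and $D(s)/s$ is nonincreasing. In particular, $D$ is continuous.

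For the identity model, the *critical gap* $\Delta_T$ is the solution of
$$T\Delta=G(\Delta),\qquad G(\Delta):=\frac{v_*+\Delta}{\Delta}\,D\!\left(\frac{B^2T}{v_*+\Delta}\right).\tag{1}$$
It exists and is unique because $G$ is positive, continuous and nonincreasing. For the logistic model, the *effective horizon* is $n_*=v_*T$.

## 3 Main Results

We begin with the lower bounds, continue with one algorithm for each model, and then specialize to the standard kernels.

### 3.1 Lower Bound

**Theorem 1.** For every kernel as above and all $B,T,p_*$,
$$\mathfrak R^{\rm id}\ge c\,T\min\{p_*,\Delta_T\},\qquad \mathfrak R^{\rm log}\ge c\min\Big\{n_*,\sqrt{n_*D(B^2n_*)}\Big\}.$$

Liu et al. choose their action set to be a hypercube. Here the kernel and the domain are given, so the hard family must be extracted from them. We obtain it from the optimality conditions of a regularized design, following the argument of Kiefer and Wolfowitz (1960).

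**Lemma 1 (Peaks of equal height).** For every $s>0$ there are a number $g\ge D(s)/2$, a distribution $\pi$ and functions $h_z\in\mathcal F_{\sqrt{s/g}}$, indexed by $z\in\operatorname{supp}\pi$, such that for all $x$,
$$h_z(z)=1,\qquad |h_z(x)|\le1,\qquad \mathbb E_{z\sim\pi}h_z(x)=0,\qquad \mathbb E_{z\sim\pi}h_z(x)^2\le 1/g.$$

The hard family is
$$f_z=m-\Delta+\Delta h_z.\tag{2}$$
Every member has maximum exactly $m$, and all its values lie in $[m-2\Delta,m]$. Thus $p_*$ is the same throughout the family, and no arm lies in a more informative part of the link. The proofs are in Appendix C.

### 3.2 Variance-Aware Elimination: Algorithm BerElim

Both algorithms work on a finite set $\mathcal X_0$ that is a $1/(BT)$-net of $\mathcal X$ in the distance $\|\phi(x)-\phi(y)\|$. For a confidence level $\delta\in(0,1)$, let
$$\ell=\log\big(|\mathcal X_0|\,T(B+3)/\delta\big).$$
If the covering numbers are polynomial, as for any Hölder kernel on a compact subset of $\mathbb R^d$, then $\ell=O(\log(T(B+3)/\delta))$.

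Set $\psi(x)=(B+3,\,B\phi(x))$. The algorithms share the following routine, which is phased maximum-uncertainty sampling as in Li and Scarlett (2022). It can be implemented with kernel evaluations alone.

> **Phase$(A,\Delta,\tau,\lambda)$**
> 1. Start with $V=\lambda I$ and no data.
> 2. While $\max_{x\in A}\|\psi(x)\|_{V^{-1}}>\tau$, *query* a maximizer $x$. A query either deletes arms from $A$, including $x$, or returns an observation $Y$. In the second case, record $(x,Y)$ and add $\psi(x)\psi(x)^\top$ to $V$.
> 3. Set $\hat f(x)=\langle\psi(x),V^{-1}\sum_i\psi(x_i)Y_i\rangle$.
> 4. Keep the arms $x\in A$ with $\hat f(x)\ge\max_A\hat f-3\Delta$.

Both algorithms start from $A=\mathcal X_0$ and run phases $j=1,\dots,J=\lfloor\log_2T\rfloor$ with accuracy $\epsilon_j=2^{-j}$. They then play any surviving arm, or any arm at all if none survives. They stop as soon as $T$ pulls have been made. Below, $C_0$ is a sufficiently large universal constant.

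> **Algorithm 1: BerElim**
> 1. Set $\hat p=1/2$. A query pulls the arm once and returns the reward.
> 2. In phase $j$, put $w_j=\hat p(1-\hat p)+\epsilon_j$ and run Phase$\big(A,\epsilon_j,\epsilon_j/\sqrt{C_0\ell w_j},\,w_j\big)$.
> 3. After the phase, set $\hat p$ to $\max_A\hat f$, clipped to $[0,1]$.

**Theorem 2 (BerElim regret bound).** In the identity model, with probability at least $1-\delta$,
$$R_T\le C\ell^3\,T\min\{p_*,\Delta_T\}.$$
With $\delta=1/T$, the same bound holds in expectation. If $\mathcal X=\mathcal X_0$ is finite, then on the same event
$$R_T\le C\ell\sum_{x:\,p(x)<p_*}\left(1+\frac{p_*-p(x)}{\mathrm{kl}(p(x),p_*)}\right).$$

Theorems 1 and 2 determine $\mathfrak R^{\rm id}$ up to a factor $C\ell^3$ for all parameter values. Equation (1) also explains why the natural guess fails. Smaller variance lets the learner resolve finer features of $f$, so the relevant dimension increases.

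### 3.3 Exact Logit Measurements: Algorithm OddsElim

The difficulty in the logistic model is bias. Kernel regression can amplify a small bias in the estimated logits by the square root of the dimension. We remove the bias before regressing.

> **Measure$(x)$.** Pull $x$ until a success appears, and let $K_1$ be the number of pulls. Then pull $x$ until a failure appears, and let $K_0$ be the number of further pulls. Draw independent $S_i\sim\mathrm{Gamma}(K_i,1)$ for $i=0,1$. Return $\log(S_0/S_1)$.

Inverse binomial sampling is classical (DeGroot, 1959), and the gamma randomization is due to Huber (2017).

**Lemma 2.** Measure$(x)$ uses $1/\dot\mu(f(x))$ pulls in expectation and returns $f(x)+\xi$, where $\xi$ has the standard logistic distribution. In particular, $\mathbb Ee^{t\xi}\le e^{2t^2}$ for $|t|\le1/2$.

*Proof.* Write $p=p(x)$. The expected number of pulls is $1/p+1/(1-p)=1/\dot\mu(f(x))$. A geometric sum of unit exponentials is exponential, so $E_1=pS_1$ and $E_0=(1-p)S_0$ are independent unit exponentials. The output is therefore $f(x)+\log(E_0/E_1)$. Finally,
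$$\log\mathbb Ee^{t\xi}=\log\frac{\pi t}{\sin\pi t}=\sum_{i\ge1}\frac{\zeta(2i)}{i}t^{2i}\le4\log(\pi/2)\,t^2\le 2t^2.\qquad\square$$

Measuring an arm far below the optimum can cost exponentially large regret. We therefore screen each arm first, and discard a whole cell of arms when the screen fails.

**Definition 1.** A finite partition of $\mathcal X$ is a *peak partition* if, for every $f\in\mathcal F_B$, some cell contains a maximizer of $f$ and satisfies $f\ge\max f-1$ throughout. Let $N_B$ be the smallest size of a peak partition.

Cells of feature diameter at most $1/B$ qualify, so $N_B$ is finite. Larger cells can suffice, because regularity is required only around the maximizer, as in Grill et al. (2015).

Fix a peak partition of size $N_B$ and a representative of each cell. Choose $\mathcal X_0$ to contain a $1/(BT)$-net of each cell, and put $r=\lceil C_0\ell\rceil$.

> **Algorithm 2: OddsElim**
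> 1. Sweep through the representatives, pulling each once per sweep, until one of them has $r$ successes. Let $K$ be the number of sweeps.
> 2. Define **Screen$(x)$** as follows. Pull $x$ until $r$ successes appear, using $K_1$ pulls, but abort and return $-\infty$ if $11K$ pulls do not suffice. Otherwise pull $x$ until $r$ further failures appear, using $K_0$ pulls, and return $\log(K_0/K_1)$.
> 3. Screen every representative, and let $\hat m$ be the largest output.
> 4. In phase $j$, run Phase$(A,\epsilon_j,\epsilon_j/(C_0\ell),1)$. A query at $x$ first calls Screen$(x)$. If the output is below $\hat m-4$, the query deletes the cell of $x$ from $A$. Otherwise it returns Measure$(x)-\hat m$.

All calls use fresh pulls. As in the MULog algorithm of Liu et al., uncertainty is maximized over a shrinking set while the design grows. A deletion therefore never forces a restart.

**Theorem 3 (OddsElim regret bound).** In the logistic model, with probability at least $1-\delta$,
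$$R_T\le C\ell^3\sqrt{n_*D(B^2n_*)}+C\ell N_B.$$
With $\delta=1/T$, the same bound holds in expectation.

This matches Theorem 1 up to $C\ell^3$ whenever $N_B^2/n_*\le D(B^2n_*)\le n_*$. Since $D(s)=o(s)$ by Lemma 4, both inequalities hold once $n_*$ exceeds a threshold that depends only on the kernel and $B$.

### 3.4 Explicit Rates

Let $\mathcal X=[0,1]^d$. The Matérn-$\nu$ kernel has spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$. The squared exponential kernel is $e^{-|x-y|^2/2}$.

**Theorem 4.** Fix $d$ and $\nu>0$, and let $B\ge1$. In the logistic model, assume also that $v_*T\ge1$. Up to factors polylogarithmic in $BT$, the Matérn kernel has
$$\mathfrak R^{\rm id}=\tilde\Theta\Big(\min\Big\{p_*T,\ B^{\frac d{2\nu+d}}\,v_*^{\frac\nu{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}+(BT)^{\frac d{\nu+d}}\Big\}\Big),$$
$$\mathfrak R^{\rm log}=\tilde\Theta\Big(\min\Big\{p_*T,\ B^{\frac d{2\nu+d}}\,(v_*T)^{\frac{\nu+d}{2\nu+d}}+B^{\frac d{\min(\nu,2)}}\Big\}\Big).$$
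The squared exponential kernel has
$$\mathfrak R^{\rm id}=\tilde\Theta\big(\min\{p_*T,\sqrt{v_*T}+1\}\big),\qquad\mathfrak R^{\rm log}=\tilde\Theta\big(\min\{p_*T,\sqrt{v_*T}+B^{d/2}\}\big).$$

Thus smoothness beyond two derivatives does not reduce the cost of saturation. A quadratic peak of width about $B^{-1/2}$ can be surrounded by arms that almost never succeed, and a run of failures gives the learner nothing to extrapolate from.

## 4 Conclusions

Small variance at the best arm acts differently in the two models. Under the identity link it lowers the noise and raises the relevant dimension. Under the logistic link it shortens the horizon and lowers the dimension.

Three refinements remain open. We have not optimized the logarithms, which include the metric entropy of the domain and so matter in high dimension. Our gap-dependent bound does not have the sharp asymptotic constant. Finally, we prove that the additive term $N_B$ is necessary only for the kernels of Theorem 4.

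## Appendix A. Regret Analysis of BerElim (Theorem 2)

Appendices A and B use Lemmas 3 and 5 from Appendix E. To define the good events, we let each algorithm finish all $J$ phases, but we count only the regret of its first $T$ pulls. Fix $x^\circ\in\mathcal X_0$ with $f(x^\circ)\ge m-1/T$.

**Step 1: Accuracy.** We prove by induction that, at the start of phase $j$,

- $x^\circ\in A$;
- every active arm has gap at most $12\epsilon_j$;
- $|\hat p-p_*|\le4\epsilon_j$.

These statements hold for $j=1$. Assume them for $j$. Since $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$,
$$(v_*+\epsilon_j)/5\le w_j\le5(v_*+\epsilon_j),\tag{3}$$
and every active arm has variance at most $v_*+12\epsilon_j\le60w_j$.

The intercept of $f$ is at most $B+1$ in absolute value, so $f=\langle\vartheta,\psi\rangle$ with $\|\vartheta\|\le\sqrt2$. Given the earlier phases, the design is deterministic, and no arm is deleted inside the loop. Apply Lemma 3(c) and Bernstein's inequality with $\tau=\epsilon_j/\sqrt{C_0\ell w_j}$. With probability at least $1-\delta/J$, all $x\in A$ satisfy
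$$|\hat f(x)-f(x)|\le\sqrt{2w_j}\,\tau+C\tau\sqrt{w_j\ell}+C\tau^2\ell\le\epsilon_j.$$
The last step uses $w_j\ge\epsilon_j$ and that $C_0$ is large. Lemma 3(d) gives the first two statements for $j+1$. The third follows from $p_*-2\epsilon_j\le\max_A\hat f\le p_*+\epsilon_j$. After phase $J$, surviving arms have gap at most $12/T$, so the remaining pulls cost at most $12$.

**Step 2: The minimax bound.** Write $D_*=D(B^2T/(v_*+\Delta_T))$. If $D_*<1/2$, Lemma 5 and (1) show that every gap is at most $\sqrt8\,\Delta_T$. In that case $R_T\le\sqrt8\,T\Delta_T$ surely.

Suppose that $D_*\ge1/2$. Then (1) gives $T\Delta_T\ge1/2$, so additive constants can be absorbed. Let $n_j$ be the number of pulls in phase $j$ before the horizon. Phases with $\epsilon_j\le\Delta_T$ cost at most $12T\Delta_T$ in total. For the other phases, Lemma 3(a), (3) and monotonicity give
$$n_j\epsilon_j\le C\ell^2\,\frac{v_*+\epsilon_j}{\epsilon_j}\left(1+D\Big(\frac{B^2T}{v_*+\epsilon_j}\Big)\right)\le C\ell^2\,\frac{v_*+\Delta_T}{\Delta_T}(1+D_*)\le C\ell^2\,T\Delta_T.$$
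There are at most $C\ell$ phases, and $R_T\le p_*T$ always. This proves the first claim. With $\delta=1/T$, the failure event adds at most $1$ to the expectation.

**Step 3: The gap-dependent bound.** An arm with gap $\Delta_x>0$ is active only in phases with $\epsilon_j\ge\Delta_x/12$. By Lemma 3(b) and (3), it is pulled at most $C\ell(v_*+\Delta_x)/\Delta_x^2$ times in all these phases together. Its regret is therefore at most $C\ell(1+v_*/\Delta_x)$. The inequality $\mathrm{kl}(p(x),p_*)\le\Delta_x^2/v_*$ completes the proof. $\square$

## Appendix B. Regret Analysis of OddsElim (Theorem 3)

Call the cell provided by Definition 1 the *optimal cell*, and choose $x^\circ$ in it.

**Step 1: Run lengths.** Consider a run that waits for an outcome of probability $q$. By Chernoff's bound, the time to see $r$ such outcomes lies in $[r/(2q),2r/q]$ with probability at least $1-2e^{-cr}$. The time to see one is at most $2r/q$ with at least the same probability.

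Apply these bounds to the $N_B$ streams in line 1 and to the first $T$ later runs, imagining that interrupted streams are continued. All the bounds hold together with probability at least $1-\delta/2$. We work on this event.

**Step 2: Screening.** Arms in the optimal cell have $p(x)\ge p_*/e$. Hence
$$r/(2p_*)\le K\le2er/p_*,$$
and line 1 costs at most $N_BKp_*\le CrN_B$.

Any screen costs at most $Cr$. Its first run costs at most $11Kp_*$, and its second costs at most $2r(p_*-p(x))/(1-p(x))\le2r$.

A screen that does not abort returns $f(x)$ up to an error of $\log4$. Screens in the optimal cell never abort, because $2er/p_*\le4eK\le11K$. Consequently,
$$m-1-\log4\le\hat m\le m+\log4.$$
Since $1+2\log4<4$, every screen in the optimal cell passes, and every arm that passes has $f(x)\ge m-8$.

Each failed screen deletes a cell permanently. Thus the initialization, the failed screens and a possible screen interrupted by the horizon cost at most $CrN_B$ together.

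**Step 3: Accuracy.** The intercept of $f-\hat m$ is at most $B+3$ in absolute value. So $f-\hat m=\langle\vartheta,\psi\rangle$ with $\|\vartheta\|\le\sqrt2$.

Within a phase, the choices of arms and the deletions depend on the screens but not on the measurements. Condition on the earlier history and on all screens of the phase. The design is then fixed, and by Lemma 2 the measurement errors are independent standard logistic variables. This statement does not condition on the event of Step 1.

The weights in Lemma 3(c) satisfy $\sum_ia_i^2\le\tau^2$, so
$$\mathbb E\exp\Big(\pm\frac1{2\tau}\sum_ia_i\xi_i\Big)\le e^{1/2}.$$
With $\tau=\epsilon_j/(C_0\ell)$, the noise term exceeds $\epsilon_j/2$ with probability at most $2e^{1/2-C_0\ell/4}$. The bias is at most $\sqrt2\tau\le\epsilon_j/2$. Take a union bound over arms and phases. Outside a further event of probability $\delta/2$, every phase completed before the horizon has $|\hat f-(f-\hat m)|\le\epsilon_j$ on $A$.

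By Lemma 3(d) and Step 2, $x^\circ$ is never removed. Every arm that passes a screen in phase $j$ has logit gap at most $\min\{8,16\epsilon_j\}$. Pulls after phase $J$ cost at most a constant.

**Step 4: Cancelling the slope.** On $[m-8,m]$, the slope $\dot\mu$ is within a factor $e^8$ of $v_*$. A passing screen therefore takes at least $cr/v_*$ pulls. Together with its measurement, it takes at most $Cr/v_*$ pulls. In phase $j$, each of these pulls costs at most $Cv_*\epsilon_j$.

Let $n_j$ count the passing screens completed in phase $j$ before the horizon. The preceding bounds show that
$$\sum_jn_j\le Cn_*/\ell,$$
and that these screens and their measurements cost at most $C\ell\,n_j\epsilon_j$ in phase $j$. Write $D_*=D(B^2n_*)$. Lemma 3(a) gives $n_j\epsilon_j^2\le C\ell^3(1+D_*)$. Hence
$$C\ell\,n_j\epsilon_j=C\ell\sqrt{n_j\cdot n_j\epsilon_j^2}\le C\ell^2\sqrt{n_*(1+D_*)}.$$
Summing over phases proves the theorem when $D_*\ge1/2$.

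Two cases remain. If $n_*<1$, all passing queries together cost at most $C$. If $n_*\ge1$ and $D_*<1/2$, Lemma 5 bounds every logit gap by $\sqrt{8D_*/n_*}\le2$, and so $R_T\le e^2\sqrt{8n_*D_*}$. Finally, with $\delta=1/T$ the failure event adds at most $1$ to the expectation. $\square$

## Appendix C. Lower Bound (Theorem 1)

**Step 1: Proof of Lemma 1.** The map $\pi\mapsto\Sigma_\pi$ is continuous from the weak topology to the trace norm, because $\phi$ is continuous on a compact set. So some $\pi$ maximizes $\log\det(I+s\Sigma_\pi)$. Put
$$\Sigma=\Sigma_\pi,\qquad u_x=\phi(x)-\mathbb E_\pi\phi,\qquad M=(\Sigma+I/s)^{-1},\qquad g=\operatorname{tr}(\Sigma M).$$
When $\pi$ moves toward the point mass at $x$, the derivative of $\Sigma_\pi$ is $u_xu_x^\top-\Sigma$. Optimality gives $\langle u_x,Mu_x\rangle\le g$ for all $x$. The $\pi$-average of the left side is $g$, so equality holds on $\operatorname{supp}\pi$.

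Apply Lemma 4 with $Q=\Sigma M$ and $y=\mathbb E_\pi\phi$. Here $0\preceq Q\preceq I$, $I-Q=M/s$ and $M\preceq sI$. This gives $D(s)\le g+\sup_x\langle u_x,Mu_x\rangle\le2g$.

Define $h_z(x)=\langle Mu_z,u_x\rangle/g$. Then $h_z(z)=1$, and $|h_z|\le1$ by Cauchy–Schwarz. The mean over $z$ is zero because $\mathbb E_\pi u_z=0$. Finally,
$$\mathbb E_zh_z(x)^2=\frac{\langle u_x,M\Sigma Mu_x\rangle}{g^2}\le\frac1g,\qquad\Big\|\frac{Mu_z}{g}\Big\|^2\le\frac sg.\qquad\square$$

**Step 2: Change of measure.** Draw $z\sim\pi$ and use the instance (2), with mean rewards $p_z$. Let $p_0\in(0,1)$ be the mean reward of the constant function $m-\Delta$. Under the null law $\mathbb P_0$, the index $z$ has the same distribution, but all rewards have mean $p_0$. Define
$$W=\frac1T\sum_t\big(1-h_z(x_t)\big)\in[0,2],\qquad\chi_t=\frac{(p_z(x_t)-p_0)^2}{p_0(1-p_0)}.$$
Under $\mathbb P_0$ the actions are independent of $z$. Hence $\mathbb E_0W=1$ and $\mathbb E_0h_z(x_t)^2\le1/g$. We claim that
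$$\mathbb E_0\sum_t\chi_t\le10^{-3}\quad\Longrightarrow\quad\mathbb EW\ge1/2.\tag{4}$$

Let $\tilde L$ be the product of the one-step likelihood ratios over those rounds $t$ with $\sum_{i\le t}\chi_i\le0.01$. This condition is determined before reward $t$ is drawn. Under $\mathbb P_0$, each included ratio has conditional mean $1$ and conditional second moment $1+\chi_t$. Therefore $\mathbb E_0\tilde L=1$ and $\mathbb E_0\tilde L^2\le e^{0.01}$.

On the event $E=\{\sum_t\chi_t\le0.01\}$, the variable $\tilde L$ equals the full likelihood ratio. Markov's inequality gives $\mathbb P_0(E^c)\le0.1$. Thus
$$\mathbb EW\ge\mathbb E_0[\tilde LW1_E]\ge1-2\mathbb P_0(E^c)-2\sqrt{e^{0.01}-1}\ge\tfrac12.$$

**Step 3: The identity model.** Take
$$\Delta=c_1\min\{p_*,\Delta_T\},\qquad c_1=1/8000,\qquad w=v_*+\Delta,\qquad s=B^2T/w.$$
Since $G(\Delta)\ge G(\Delta_T)=T\Delta_T\ge T\Delta/c_1$, we have
$$T\Delta^2\le c_1wD(s)\le2c_1wg.$$
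Hence $\Delta^2s/g\le B^2$, so $f_z\in\mathcal F_B$. Its values lie in $[p_*-2\Delta,p_*]\subset[0,1]$.

Here $p_0=p_*-\Delta$. Since $\Delta\le p_*\Delta+v_*$,
$$p_0(1-p_0)\ge(v_*+p_*\Delta)/2\ge w/4.$$
So $\mathbb E_0\sum_t\chi_t\le4T\Delta^2/(wg)\le8c_1=10^{-3}$. The regret equals $T\Delta W$, and (4) gives the first bound.

**Step 4: The logistic model.** Take $m=\mu^{-1}(p_*)$, $s=B^2n_*$ and
$$\Delta=\tfrac1{128}\min\big\{1,\sqrt{D(s)/n_*}\big\}.$$
Again $\Delta^2s/g\le B^2$. On $[m-2\Delta,m]$ we have $v_*/2\le\dot\mu\le2v_*$. Therefore
$$\mathbb E_0\sum_t\chi_t\le8n_*\Delta^2/g\le16/128^2<10^{-3}.$$
The regret is at least $n_*\Delta W/2$, and (4) gives the second bound. $\square$

## Appendix D. Explicit Rates (Theorem 4)

Let $\Lambda$ be the spectral probability measure of the kernel. Take $\phi(x)=e^{i\omega\cdot x}$ in $L^2(\Lambda)$, viewed as a real Hilbert space. Put $\alpha=\min(\nu,2)$ for the Matérn kernel and $\alpha=2$ for the squared exponential kernel.

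**Step 1: Effective dimension.** We show that the Matérn kernel has $D(s)\asymp s^{d/(2\nu+d)}$ for $s\ge1$.

Cover $\mathcal X$ by $O(\eta^{-d})$ balls of radius $\eta\le1$, and fix an integer $q>\nu$. In the ball centered at $x_0$, approximate $\phi(x_0+u)$ by
$$e^{i\omega\cdot x_0}\,1\{|\omega|\le1/\eta\}\sum_{j<q}\frac{(i\omega\cdot u)^j}{j!}.$$
These approximants span a space of dimension $O(\eta^{-d})$. The squared error is at most $\int\min\{1,(\eta|\omega|)^{2q}\}\,d\Lambda\le C\eta^{2\nu}$. Lemma 4 gives $D(s)\le C(\eta^{-d}+s\eta^{2\nu})$, and we choose $\eta=s^{-1/(2\nu+d)}$.

For the converse, the kernel matrix of an $\eta$-separated set has smallest eigenvalue at least $c\eta^{2\nu}$ (Wendland, 2005, Theorem 12.3). Let $\pi$ be uniform on an $\eta$-separated grid of $n\asymp\eta^{-d}$ points, with $n\ge2$. Then $\Sigma_\pi$ has $n-1$ eigenvalues of size at least $c\eta^{2\nu+d}$. The same choice of $\eta$ gives $D(s)\ge c\eta^{-d}$.

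For the squared exponential kernel, use instead the features $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$. Truncation at degree $O(\log(es))$ has squared error at most $1/s$. Hence $c\le D(s)\le C\log^d(es)$ for $s\ge1$.

**Step 2: The identity model.** Write $a=d/(2\nu+d)$. If $\Delta_T\le1$, the argument of $D$ in (1) is at least $1$, and
$$T\Delta_T^2\asymp(v_*+\Delta_T)^{1-a}(B^2T)^a.$$
Solving gives
$$T\Delta_T\asymp B^av_*^{(1-a)/2}T^{(1+a)/2}+(BT)^{2a/(1+a)}.$$
If $\Delta_T>1$, then $T\le G(1)\le C(B^2T)^a$. The last term above is then at least $cT$, so both the claimed rate and $T\min\{p_*,\Delta_T\}$ are of order $p_*T$. Theorems 1 and 2 finish the proof. The squared exponential case is the same calculation with $a=0$, up to logarithms.

**Step 3: A peak partition.** Split the cube into its relatively open faces, including the interior and the vertices. Cut each face into cells of diameter at most $\eta\le1$. This gives $O(\eta^{-d})$ cells. Let $x_*$ be a maximizer of $f$, and let $x_*+u$ lie in the same cell.

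If $\nu\le1$, then
$$\|\phi(x_*+u)-\phi(x_*)\|^2\le\int\min\{4,\eta^2|\omega|^2\}\,d\Lambda\le C\eta^{2\alpha}\log(e/\eta).$$
In the other cases $f$ is differentiable. Its derivative at $x_*$ in the direction $u$ vanishes, because $x_*$ maximizes $f$ on a relatively open face. Moreover,
$$\|\phi(x_*+u)-\phi(x_*)-u\cdot\nabla\phi(x_*)\|^2\le C\!\int\min\{\eta^2|\omega|^2,\eta^4|\omega|^4\}\,d\Lambda\le C\eta^{2\alpha}\log(e/\eta).$$
In every case, $f(x_*+u)\ge m-CB\eta^\alpha\sqrt{\log(e/\eta)}$. Hence $N_B=\tilde O(B^{d/\alpha})$. Theorem 3 and $R_T\le p_*T$ give the logistic upper bounds.

**Step 4: The cost of saturation.** Put $L=\log(8T/v_*)\le\log(8T^2)$, $\eta=(CL/B)^{1/\alpha}$ and $\rho=(2\eta)^d$. Suppose first that $\rho\le1/8$.

For each $z\in\mathcal X$ we choose a function $q_z$ of kernel norm at most $B$. It is maximized at $z$ and satisfies $q_z(x)\le q_z(z)-L$ whenever $|x-z|\ge\eta$.

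- If $\nu\le2$, take $q_z(x)=L\varphi((x-z)/\eta)$. Here $\varphi$ is smooth, is supported in the unit ball, and satisfies $0\le\varphi\le\varphi(0)=1$. Fourier scaling bounds the norm by a constant times $L\eta^{-\nu}$.
- Otherwise take $q_z=Bk(z,\cdot)$. On the cube, $1-k(z,x)=\int(1-\cos(\omega\cdot(x-z)))\,d\Lambda\ge c|x-z|^2$.

Shift these functions to $f_z=m+q_z-q_z(z)$, and draw $z$ uniformly from the cube. A fixed arm is within distance $\eta$ of $z$ with probability at most $\rho$. An arm that is farther away has mean at most $e^{m-L}\le p_*/(8T)$.

Fix the learner's internal randomness, and let $y_1,y_2,\dots$ be its actions when every reward is zero. Set $T_0=\min\{T,\lfloor1/(8p_*\rho)\rfloor\}$. The probability of any success in the first $T_0$ rounds is at most
$$\sum_{t\le T_0}\mathbb E_z\,\mu(f_z(y_t))\le T_0p_*\rho+\tfrac18\le\tfrac14.$$
So in each of these rounds, with probability at least $5/8$, the learner plays $y_t$ and loses at least $p_*/2$. Therefore
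$$\mathfrak R^{\rm log}\ge c\min\{p_*T,(B/L)^{d/\alpha}\}.\tag{5}$$
If $\rho>1/8$, then $(B/L)^{d/\alpha}\le C$. In that case (5) follows from Theorem 1, because $n_*\ge1$ and $B\ge1$.

It remains to lower bound the regret by the leading term. For the Matérn kernel, Theorem 1 does so when $n_*\ge B^{d/\nu}$. When $n_*<B^{d/\nu}$, the leading term is at most $B^{d/\nu}\le B^{d/\alpha}$, and (5) suffices. For the squared exponential kernel, Theorem 1 gives $c\sqrt{n_*}$. $\square$

## Appendix E. Technical Lemmas

**Lemma 3 (One phase).** Let $\tau\le1$ and $\lambda,\Delta\ge1/T$.

(a) If the phase selects $n\le T$ arms for observation, then $n\tau^2\le C\ell\,(1+D(B^2n/\lambda))$.

(b) No arm is observed more than $2/\tau^2$ times. In particular, the loop terminates.

(c) Suppose that $Y_i=\langle\vartheta,\psi(x_i)\rangle+\xi_i$ with $\|\vartheta\|\le\sqrt2$. When the loop ends, every $x\in A$ satisfies
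$$|\hat f(x)-\langle\vartheta,\psi(x)\rangle|\le\sqrt{2\lambda}\,\tau+\Big|\sum_ia_i\xi_i\Big|,\qquad a_i=\langle\psi(x),V^{-1}\psi(x_i)\rangle.$$
Moreover, $\sum_ia_i^2\le\tau^2$, and $|a_i|\le\tau^2$ whenever $x_i$ is still in $A$.

(d) Suppose that $x^\circ\in A$ and $|\hat f-(f-b)|\le\Delta$ on $A$ for some constant $b$. Then $x^\circ$ is kept, and every kept arm has $f(x)\ge m-6\Delta$.

*Proof.* (a) Each observation multiplies $\det(V/\lambda)$ by at least $1+\tau^2\ge e^{\tau^2/2}$. Let $\pi$ be the empirical design, let $\bar\psi=\mathbb E_\pi\psi$, and put $s=B^2n/\lambda$. Then $\sum_i\psi(x_i)\psi(x_i)^\top=n\bar\psi\bar\psi^\top+nB^2(0\oplus\Sigma_\pi)$, so
$$n\tau^2/2\le\log(1+n\|\bar\psi\|^2/\lambda)+\log\det(I+s\Sigma_\pi).$$
The first term is at most $C\ell$. For the second, apply $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ to each eigenvalue $u\le s$ of $s\Sigma_\pi$. This bounds it by $C\ell D(s)$.

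(b) After $t$ observations of $x$, we have $\|\psi(x)\|_{V^{-1}}^2\le1/t$.

(c) The error equals $\sum_ia_i\xi_i-\lambda\langle\psi(x),V^{-1}\vartheta\rangle$. Use $\|\psi(x)\|_{V^{-1}}\le\tau$, Cauchy–Schwarz, $V\succeq\lambda I$ and $V\succeq\sum_i\psi(x_i)\psi(x_i)^\top$.

(d) We have $\hat f(x^\circ)\ge m-b-2\Delta$ and $\max_A\hat f\le m-b+\Delta$, so $x^\circ$ is kept. A kept arm satisfies $f(x)-b\ge\hat f(x^\circ)-4\Delta\ge m-b-6\Delta$. $\square$

**Lemma 4.** For every Hilbert–Schmidt operator $Q$ and every vector $y$,
$$D(s)\le\|Q\|_{\rm HS}^2+s\sup_x\|(I-Q)(\phi(x)-y)\|^2.$$
In particular, if all features lie within distance $\varepsilon$ of an $n$-dimensional subspace, then $D(s)\le n+s\varepsilon^2$. By compactness, $D(s)=o(s)$.

*Proof.* Let $(\sigma_i,e_i)$ be the eigenpairs of $s\Sigma_\pi$. Then
$$\frac{\sigma_i}{1+\sigma_i}=\min_u\big\{\|u\|^2+\sigma_i\|e_i-u\|^2\big\}\le\|Qe_i\|^2+\sigma_i\|(I-Q)e_i\|^2.$$
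Sum over $i$ and use $\Sigma_\pi\preceq\mathbb E_\pi(\phi-y)(\phi-y)^\top$. For the second claim, take $y=0$ and let $Q$ be the projection onto the subspace. $\square$

**Lemma 5.** If $D(s)<1/2$, then every $f\in\mathcal F_B$ satisfies $\max f-\min f\le B\sqrt{8D(s)/s}$.

*Proof.* The uniform distribution on two arms $x,y$ gives $D(s)\ge u/(1+u)$, where $u=s\|\phi(x)-\phi(y)\|^2/4$. Hence $u\le2D(s)$. Now use $|f(x)-f(y)|\le B\|\phi(x)-\phi(y)\|$. $\square$
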